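# On the Capacity of Random Weight-Tied Autoencoders: An Exact Flow Formula, Optimality of Linear Activations, and Limits to Reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of its input a network with random Gaussian weights can return to a decoder that reuses those weights. The encoder may be any acyclic architecture, with arbitrary vector-valued nonlinearities and finite precision. The decoder may be any adaptive algorithm that multiplies by each weight matrix and its transpose a prescribed number of times. We show that the capacity is the value of an explicit flow problem in which every matrix leaks part of the flow. The upper bound holds at all widths and depths, and it is attained as the widths grow. Three consequences follow. Firstly, in a chain of layers no nonlinearity reconstructs better than the identity, and a one-pass signal can survive infinite depth if and only if the reciprocal widths are summable. Secondly, with $L$ square layers and $p$ round trips, the optimal error on a Gaussian input is $(L/(L+1))^p$, so reversal costs order $L^2$ products. Thirdly, with square matrices the capacity of any architecture is, within a factor of two, half its directed electrical conductance.

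## 1 Introduction

A weight-tied autoencoder decodes with the transposes of the matrices that it encodes with (Vincent et al. (2010)). This recovers part of the input even when the matrices are random, which Arora et al. (2015) and Gilbert et al. (2017) proposed as an explanation of why deep networks are reversible. Li & Nguyen (2019) computed the output of the random deep autoencoder exactly in the wide limit. They found a multiple of the input plus Gaussian noise, with phase transitions at large depth, and suggested that such models may be unable to explain reversibility.

Their evidence concerns one design: a chain of layers, entrywise activations, and a single decoding pass. It leaves open whether the fault lies with the design or with the random weights. We settle this by optimizing over all designs. We keep three assumptions: the weights are independent Gaussians, the encoder has finite precision, and the decoder reaches the weights through matrix-vector products. Such decoders include the usual tied decoder, gradient descent on the input (Mahendran & Vedaldi (2015)), and multi-layer message passing (Manoel et al. (2017); Gerbelot & Berthier (2021)).

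We answer three questions.

- **Can a better nonlinearity make a random autoencoder reversible?** Li & Nguyen (2019), and more generally Yang (2020), evaluate a given network of fixed depth at infinite width. We bound all networks at once, at every finite size, including those that normalize, quantize or use error-correcting codes. In a chain, none of them beats the linear network, up to a logarithmic amount of information (Theorem 1 and Section 3.2).

- **How much does iterating the decoder help?** Celentano et al. (2020) and Montanari & Wu (2022) identify the best first-order method for one matrix, a given prior, and a bounded number of iterations. For a chain of any depth we show that $p$ round trips have exactly $p$ times the capacity of one, however the products are interleaved (Section 3.3).

- **Which architectures are reversible?** We give the capacity of every acyclic architecture, with arbitrary shapes, skip connections, and a separate budget of products for each matrix (Theorem 1, Sections 3.1 and 3.4).

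The main difficulty is the upper bound, since neither the nonlinearities nor the decoder obey a scalar recursion. We use Gaussian conditioning (Bolthausen (2014); Bayati & Montanari (2011)), as Li & Nguyen do, together with a conservation law. A transposed product carries substantial information only if its result is unusually long. The total squared norm of a random matrix is fixed on average, so this excess must be matched by a deficit elsewhere in the same matrix. A change of measure converts both deviations into lost information. The matching construction combines classical tools: spherical codes (Shannon (1959)), superposition (Cover (1972)) and binning (Wyner & Ziv (1976)).

Several other works are related in spirit. Optimality of linear maps recalls uncoded transmission of a Gaussian source (Goblick (1965)). The sum of reciprocal widths controls fluctuations in deep networks (Hanin & Nica (2020)). Conductance governs reconstruction on trees (Evans et al. (2000)), and Polyanskiy & Wu (2016) study information loss along noisy channels. Dereziński et al. (2026) prove matrix-vector lower bounds for linear systems. Gabrié et al. (2018) compute the information available when the weights are fully known, and Shevchenko et al. (2023) give limits for trained shallow autoencoders. To our knowledge, the capacity studied here had not been determined.

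## 2 Setting and Main Theorem

### 2.1 Setting and assumptions

An *architecture* is a finite directed acyclic graph with nodes $\mathsf{in}$ and $\mathsf{out}$, in which every node lies on a path from $\mathsf{in}$ to $\mathsf{out}$. An edge $e$ goes from $e^-$ to $e^+$ and carries a value $x_e$. The input $x$ has an arbitrary distribution.

**The encoder.** An arbitrary measurable map $\sigma_e$ computes $h_e$ from the values on the edges entering $e^-$, or from $x$ if $e^-=\mathsf{in}$. There are two kinds of edges.

- On a *weighted edge*, $x_e=W_eh_e+b_e$. Here $W_e\in\mathbb R^{m_e\times n_e}$ and $b_e\in\mathbb R^{m_e}$ have i.i.d. $\mathcal N(0,1)$ entries, independently across edges. We require $\|h_e\|\le\kappa$, for a parameter $\kappa\ge2$.
- On a *wire*, $x_e=h_e$ lies in a set of at most $\exp(B_e)$ elements, where $B_e>0$. Wires model skip connections and stored pooling switches.

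Weight variances and known biases can be absorbed into the maps $\sigma_e$. Thus $\kappa$ is the ratio of the largest signal to the noise $b_e$, and $\log\kappa$ plays the role of a word length.

**The decoder.** It receives the code $y=(x_e)_{e^+=\mathsf{out}}$ and returns $\hat x$. For each weighted edge it may request at most $p_e\geq1$ products $W_e^\top v$ and at most $p_e-1$ products $W_eq$. Counting the encoder, each matrix is used at most $p_e$ times in each direction. The requests may be adaptive and in any order, and all other computation is free.

The maps $\sigma_e$ and the decoder may share a random seed. The input, the seed and the pairs $(W_e,b_e)$ are independent. Logarithms are natural, and $I(x;\hat x)$ is the mutual information under all of this randomness.

A *chain with $p$ round trips* is a path of $L$ weighted edges with $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ and $p_\ell=p$. The autoencoder of Li & Nguyen (2019) has this shape with $p=1$.

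### 2.2 Main theorem

To motivate the result, take one $m\times n$ matrix $W$, a unit vector $h$, and a unit vector $v$ computed from $Wh$. Then $W^\top v$ is approximately $\sqrt K\,h$ plus standard Gaussian noise, where $\sqrt K=\langle v,Wh\rangle$. Rate-distortion theory suggests that finding such a $v$ takes $-\frac m2\log(1-K/m)$ nats about $Wh$. The Gaussian channel formula suggests that $W^\top v$ reveals $\frac n2\log(1+K/n)$ nats about $h$. The second number is smaller than the first.

Put $M_e=p_em_e$ and $N_e=p_en_e$, and define for $J\ge0$

$$
\Phi_e(J)=\begin{cases}\dfrac{N_e}{2}\log\Big(1+\dfrac{M_e}{N_e}\big(1-\exp(-2J/M_e)\big)\Big)&\text{on a weighted edge},\\[2mm] \min(J,B_e)&\text{on a wire}.\end{cases}
$$

Each $\Phi_e$ is bounded, non-decreasing and concave, and $\Phi_e(J)\le J$. Picture a flow running from $\mathsf{out}$ back to $\mathsf{in}$: an amount $J_e$ enters edge $e$, and only $\Phi_e(J_e)$ comes out. The *capacity* is the most that can arrive:

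$$
\mathcal C=\sup_{J\ge0}\Big\{\sum_{e^-=\mathsf{in}}\Phi_e(J_e)\ :\ \sum_{e^+=a}J_e\le\sum_{e^-=a}\Phi_e(J_e)\ \text{ for all }a\ne\mathsf{in},\mathsf{out}\Big\}.\tag{1}
$$

Let $\delta_e=C_0\,p_e\log(\kappa p_em_en_e)$ on weighted edges, where $C_0$ is a sufficiently large universal constant, and $\delta_e=0$ on wires.

**Theorem 1.** *In the setting of Section 2.1, the following hold.*

(a) *For every input distribution, all maps $\sigma_e$ and every decoder,*
$$I(x;\hat x)\le\mathcal C+\delta,\qquad \delta=\sum_e\delta_e .$$

(b) *Fix the graph, the numbers $p_e$ and $\varepsilon\in(0,1)$. Multiply all $m_e,n_e,B_e$ by an integer $n\to\infty$, and let $\kappa\to\infty$. For any input distribution on at most $\exp((1-\varepsilon)\mathcal C)$ points, there are maps $\sigma_e$ and a decoder with $\mathbb P\{\hat x=x\}\to1$.*

(c) *For a chain with $p$ round trips, Claim (a) holds with $\delta=\max_e\delta_e$, and*
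$$\mathcal C=\frac{p\,n_0}{2}\log\Big(1+\frac1{\mathcal R}\Big),\qquad \mathcal R=\sum_{\ell=1}^L\frac{n_0}{n_\ell}.$$

The proof is in Appendix A. Claims (a) and (c) involve no limit. The precision enters only through $\delta$, which for a chain is of the order of $p$ words, whatever the depth.

**Corollary 2.** *If $x\sim\mathcal N(0,I_d)$, then every encoder and decoder satisfy*
$$\frac1d\,\mathbb E\|\hat x-x\|^2\ge\exp\big(-2(\mathcal C+\delta)/d\big).$$
*In the limit of Claim (b), with $d$ proportional to $n$ and $\log\kappa=o(n)$, the optimal error converges to $\exp(-2\mathcal C/d)$.*

*Remark 3.* None of the three assumptions can simply be dropped. With square orthogonal weights, transposition inverts a linear chain. A decoder that knows the matrices can invert a square linear Gaussian chain as $\kappa\to\infty$. Finally, let $\Omega$ be the quarter turn of the plane. Then $W^\top\Omega W=(\det W)\,\Omega$ for every $2\times2$ matrix. A noiseless linear chain of width two that applies $\Omega$ to its code therefore returns a multiple of $\Omega x$ at any depth, which for a Gaussian input is an infinite amount of information.

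*Remark 4.* Claim (b) concerns a fixed graph and uses exponentially large codebooks. For a chain with one round trip, Proposition 6 gives an explicit optimal network, and allows the depth to grow with the width.

## 3 An Analysis at Large Depth

The proofs of the numbered statements in this section are in Appendix B.

### 3.1 An electrical simplification

Suppose all edges are weighted and square. Give edge $e$ the conductance $p_en_e$, and let it conduct in one direction only. The effective conductance between the input and the code is

$$\mathcal G=\min\Big\{\sum_ep_en_e\,(u_{e^-}-u_{e^+})_+^2\ :\ 0\le u\le1,\ u_{\mathsf{in}}=1,\ u_{\mathsf{out}}=0\Big\}.$$

**Proposition 5.** $\mathcal G/4\le\mathcal C\le\mathcal G/2$.

Layers act as resistors in series, while branches and repeated uses of a matrix act as resistors in parallel. A chain of constant width $n$ has $\mathcal G=pn/L$, and $\mathcal C/\mathcal G\to1/2$ as $L\to\infty$.

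### 3.2 Linear activations and the phase transition

For a chain with one round trip, the optimal error in Corollary 2 is $\mathcal R/(1+\mathcal R)$. After rescaling the output, this corresponds to an angle $\theta$ between $x$ and $\hat x$ with $\tan^2\theta=\mathcal R$.

Consider the linear autoencoder with $h_1=\kappa x/(2\|x\|)$, $h_{\ell+1}=x_\ell/\sqrt{n_\ell}$ clipped to norm $\kappa$, and $\hat x=W_1^\top\cdots W_L^\top x_L$.

**Proposition 6.** *Suppose $\sum_{\ell=0}^L1/n_\ell\to0$ and $\kappa\ge\max_\ell n_\ell^2$, where $L$ may grow. For any $x\neq0$, the angle $\theta$ of the linear autoencoder is acute with probability tending to one, and $\tan^2\theta/\mathcal R\to1$ in probability.*

Now consider the model of Li & Nguyen (2019), with any Lipschitz activations, any variances, and identity activations at the two ends. Their Theorem 1 states that, at fixed depth and proportional widths, $\hat x$ behaves as $S_{\rm sig}x+S_{\rm var}z$ under pseudo-Lipschitz tests. Here $z$ is an independent standard Gaussian vector, and the two scalars are given by a recursion. Write $\bar\tau_0^2=\lim\|x\|^2/n_0$.

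**Corollary 7.** *With $\mathcal R$ evaluated at the limiting width ratios, $\bar\tau_0^2S_{\rm sig}^2\le S_{\rm var}^2/\mathcal R$.*

By Proposition 6 the bound is attained. Some choice of activations therefore keeps a positive signal-to-noise ratio at infinite depth if and only if $\sum_\ell n_0/n_\ell<\infty$. When $n_\ell/n_{\ell-1}=\alpha$, the best possible ratio is exactly $(\alpha-1)_+$.

In particular, the phase with a finite non-zero signal that Li & Nguyen found in the parameter $\alpha\sigma_W^2$ can be reached only with exponentially growing widths. At $\alpha\le1$, no activation and no variance reaches it.

### 3.3 Comparison with the shallow case

Take a chain of constant width $n$ and a Gaussian input in $\mathbb R^n$. By Corollary 2, the optimal error after $p$ round trips tends to

$$\Big(\frac{L}{L+1}\Big)^p .$$

A shallow autoencoder can halve its error with each round trip. A deep one can remove only a fraction $1/(L+1)$ of it.

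The lower bound persists when the depth grows. If $L\log(\kappa n)=o(n)$, reaching a fixed error $D<1$ requires $p\ge(1-o(1))L\log(1/D)$. Encoding takes $L$ products, while decoding needs a budget of about $2L^2\log(1/D)$. Allotting different budgets to the layers does not change the order, since Proposition 5 and the Cauchy–Schwarz inequality give $\mathcal C\le n\sum_\ell p_\ell/(2L^2)$.

### 3.4 Implications to architecture design

We give two examples, with $n\times n$ matrices and $p_e=1$.

**Narrow skip connections.** Join every hidden node of a chain to the code by a wire of $B$ nats. The optimal flow satisfies $J_\ell=\Phi(J_{\ell+1})+B$, and decreases to the solution of $J-\Phi(J)=B$. Hence, as $L\to\infty$,

$$\mathcal C\to\frac n2\log\Big(1+\sqrt{1-\exp(-2B/n)}\Big).$$

This is about $\sqrt{nB/2}$ when $B\ll n$. A capacity proportional to $n$ at all depths requires a constant number of stored bits per neuron.

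**Longer random connections.** Join each of the nodes $0,\dots,L$ to its next $k$ successors by independent matrices. The potential $u_i=1-i/L$ gives $\mathcal C\le nk^3/(2L)$. A capacity proportional to $n$ requires connections that span order $L^{1/3}$ layers.

## 4 Discussion

The irreversibility observed by Li & Nguyen (2019) comes from the Gaussian weights themselves. Each matrix loses information at a rate set by its shape and by how often it is used, and Theorem 1 adds up these losses exactly.

Several questions remain. We do not know whether Eq. (1) holds for other distributions of independent entries, or what replaces it when one matrix is shared by several edges. For $p>1$, we do not know whether the capacity can be attained with efficient codes. Our results say nothing about training dynamics. They do identify a level of reconstruction that cannot be exceeded until the weights depart from independent Gaussians, or the rest of the network is fitted to their realized values.

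## A Proof of Theorem 1

### A.1 Definitions and notations

We write $P_U^\perp$ for the projection onto $U^\perp$. We write $\phi_s$ for the density of $\mathcal N(0,sI)$ on the relevant subspace, and $\phi=\phi_1$. A *cut* is a set $S$ of nodes that contains $\mathsf{in}$ but not $\mathsf{out}$. A *potential* is a map $\lambda$ from the nodes to $[0,1]$ with $\lambda_{\mathsf{in}}=1$ and $\lambda_{\mathsf{out}}=0$. Define

$$\Psi_e(\lambda)=\sup_{J\ge0}\{\lambda_{e^-}\Phi_e(J)-\lambda_{e^+}J\}\ \ge 0.$$

Since $x$ is independent of the seed, conditioning on the seed can only increase $I(x;\hat x)$. For the upper bound we therefore take the maps $\sigma_e$ and the decoder to be deterministic.

Number the decoder's products $t=1,2,\dots$. Call $W_eq_t$ a *forward step* and $W_e^\top v_t$ a *backward step*. By linearity we may assume that the vectors used on a given edge in a given direction are orthonormal.

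Fix a weighted edge and drop its index, except on $x_e$. Let $U_t\subset\mathbb R^n$ and $V_t\subset\mathbb R^m$ be the spans of its forward and backward vectors up to time $t$. The unexplored part of $W$ is $W^{(t)}=P_{V_t}^\perp WP_{U_t}^\perp$. The *innovation* of a step on this edge is

$$g_t=W^{(t-1)}q_t\in V_{t-1}^\perp\quad\text{(forward)},\qquad g_t=(W^{(t-1)})^\top v_t\in U_{t-1}^\perp\quad\text{(backward)}.$$

Let $d_t$ be the dimension of the indicated subspace. The difference $W^{(t-1)}-W^{(t)}$ equals $g_tq_t^\top$ or $v_tg_t^\top$, respectively. Hence the *transcript* $\Pi=(y,g_1,g_2,\dots)$ determines every $W-W^{(t)}$, every answer, and $\hat x$.

Finally, put

$$\mu_t=(W-W^{(t)})h,\qquad \tau_t^2=1+\|P_{U_t}^\perp h\|^2,\qquad\Sigma_t=I+(\tau_t^2-1)P_{V_t}^\perp .$$

Then $x_e-\mu_t=W^{(t)}h+b$. Let $k_t$ be the density of $\mathcal N(\mu_t,\Sigma_t)$ evaluated at $x_e$. The subscript $*$ denotes the time at which the decoder stops.

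### A.2 Outline of the proof of Theorem 1

The main step is a cut-set bound with a negative term for each edge that ends on the input's side of the cut.

**Proposition 8.** *For any deterministic encoder and decoder there are numbers $K_e\in(-N_e,M_e)$ with the following property. Put*

$$C_e=\frac{N_e}2\log\Big(1+\frac{K_e}{N_e}\Big),\qquad R_e=-\frac{M_e}2\log\Big(1-\frac{K_e}{M_e}\Big)$$

*on weighted edges, and $C_e=R_e=B_e$ on wires. Then for every cut $S$,*

$$I(x;\hat x)\le\sum_{e^-\in S,\ e^+\notin S}(C_e+\delta_e)-\sum_{e^+\in S}(R_e-C_e).\tag{2}$$

The same numbers $K_e$ serve for all cuts. A large $K_e$ relaxes the bound for cuts that $e$ crosses, but tightens it for cuts that contain $e$. Averaging over cuts will give the dual of Eq. (1).

For the lower bound we build a code for a single edge.

**Proposition 9.** *Consider one weighted edge. Fix $p$ and the positive ratios $m/n$, $J/n$ and $J'/n$, with $J'<\Phi(J)$. Let $n,\kappa\to\infty$. Using a shared seed, one can map a message $\omega$ from a set of size $\lfloor\exp J'\rfloor$ to $h$, and map $Wh+b$ to a label from a set of size at most $\exp J$, so that the following holds. From the label, $p$ backward steps and $p-1$ forward steps recover $\omega$ with probability tending to one, uniformly in $\omega$.*

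### A.3 Proof of Proposition 8

**Step 1.** We compute the law $P$ of $(x,(x_e)_e,g_1,g_2,\dots)$.

Reveal $x$, then the $x_e$ in topological order, then the innovations. Apart from $x$ and the values on wires, each item is a linear function of one pair $(W_e,b_e)$, with coefficients determined by the earlier items. Let $\mathcal F_t$ be generated by $x$, all the $x_e$, and $g_1,\dots,g_t$. By induction, given $\mathcal F_t$ the pairs are independent, and each is a standard Gaussian conditioned on its revealed linear equations, with their coefficients held fixed.

Consider step $t$, on edge $e$. If we impose only the equations from the decoder's earlier steps, then $g_t$ has density $\phi$, $x_e$ has density $k_{t-1}$, and $x_e$ given $g_t$ has density $k_t$. By Bayes' rule, the density of $g_t$ given $\mathcal F_{t-1}$ is

$$\pi_t(g_t)=\phi(g_t)\,k_t/k_{t-1}.$$

We need two explicit descriptions of $\pi_t$.

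At a backward step, $x_e$ depends on $g_t$ only through $\langle v_t,x_e-\mu_{t-1}\rangle=\langle g_t,h\rangle+\langle v_t,b\rangle$. Thus $\pi_t$ is Gaussian, and its covariance has determinant $\tau_t^{-2}$.

At a forward step, let $\beta_t=\langle q_t,h\rangle$. Then $P_{V_t}^\perp(x_e-\mu_{t-1})$ is $\beta_tg_t$ plus independent Gaussian noise of variance $\tau_t^2$ per coordinate. Thus, on $V_t^\perp$,

$$\pi_t=\mathcal N\Big(c_tP_{V_t}^\perp\Big(x_e-\sum_{j<t}\beta_jg_j\Big),\ \nu_tI\Big),\qquad c_t=\frac{\beta_t}{\tau_{t-1}^2},\quad\nu_t=\frac{\tau_t^2}{\tau_{t-1}^2},\tag{3}$$

where $j$ ranges over the earlier forward steps on $e$.

Take as reference measure the law of $x$, times Lebesgue measure for the vectors and counting measure for the wires. Then $P$ has density $\prod_ef_e$. On a wire $f_e=\mathbb 1\{x_e=h_e\}$. On a weighted edge, with products over the steps on $e$,

$$f_e=k_0\prod_t\pi_t(g_t)=k_*\prod_t\phi(g_t).\tag{4}$$

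The first form draws $x_e$ before the innovations, and the second draws it after them. We shall use both.

**Step 2.** We prove the conservation law. On a weighted edge define

$$K=\mathbb E\sum_{t\ \rm backward}(\|g_t\|^2-d_t),\qquad z=\Sigma_*^{-1/2}(x_e-\mu_*).$$

We claim that

$$\mathbb E\Big\{\sum_{t\ \rm forward}(\|g_t\|^2-d_t)+\|z\|^2-m\Big\}=-K.\tag{5}$$

View $G=(W,b)$ as a vector in $\mathbb R^{m(n+1)}$, and let $\mathcal L$ be the span of its revealed linear functionals. A forward innovation gives the coordinates of $W$ in $V_{t-1}^\perp\otimes q_t$. A backward innovation gives those in $v_t\otimes U_{t-1}^\perp$. These subspaces are mutually orthogonal. The $m$ coordinates of $z=\Sigma_*^{-1/2}(W^{(*)}h+b)$ are orthonormal functionals of $(W^{(*)},b)$, and so are orthogonal to all of them. Together these functionals span $\mathcal L$. Therefore

$$\sum_{t\text{ on }e}(\|g_t\|^2-d_t)+\|z\|^2-m=\big(\|G\|^2-m(n+1)\big)-\big(\|P_{\mathcal L}^\perp G\|^2-\dim\mathcal L^\perp\big).$$

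The first bracket has mean zero because $G$ is standard Gaussian. The second has mean zero given $\mathcal F_*$, by Step 1. This proves Eq. (5).

The backward innovations have total dimension at most $N$. The forward innovations and $z$ have total dimension at most $M$. Almost surely $g_t\ne0$ whenever $d_t>0$. Also $z\neq0$ almost surely, since $x_e-\mu_0\ne0$ and each step either leaves $\mu_t$ unchanged or adds a conditionally atomless vector. Hence $-N<K<M$, and we may define

$$s=1+K/N>0,\qquad r=1-K/M>0 .$$

**Step 3.** We construct a law $Q$ under which $\Pi$ is independent of $x$.

Fix a cut $S$. Call an edge *inner* if $e^+\in S$, *crossing* if $e^-\in S$ and $e^+\notin S$, and *outer* otherwise.

On a weighted crossing edge, $k_0$ and the laws in Eq. (3) depend on $h$ only through the list $(\tau_0^2,(\beta_t,c_t,\nu_t)_t)$. Let $\Delta=(\kappa^2p^2mn)^{-1}$. Let $\Theta$ be the set of all lists of length $3p-2$ whose entries are multiples of $\Delta$ in $[-2\kappa^2,2\kappa^2]$, and whose variance entries are positive. Then $|\Theta|\le(5\kappa^2/\Delta)^{3p}$.

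Sample from $Q$ in three stages.

1. On each weighted crossing edge, pick a list uniformly from $\Theta$, and draw $x_e\sim\mathcal N(0,\tau_0^2I)$ with the listed variance. On each crossing wire draw $x_e$ uniformly. Then draw $x_e$ on the outer edges in topological order, as the encoder does. The code $y$ is now determined.
2. Run the decoder. On an outer edge draw $g_t$ from $\pi_t$. On a crossing edge draw forward innovations from Eq. (3) with the listed parameters, and backward ones from $\phi_s$. On an inner edge draw forward innovations from $\phi_r$ and backward ones from $\phi_s$.
3. Draw a fresh input $x$. Then go through the inner edges in topological order. Draw $x_e\sim\mathcal N(\mu_*,r\Sigma_*)$ on a weighted edge, and set $x_e=h_e$ on a wire.

Each draw uses only quantities drawn before it. In particular, on an outer edge $h_e$ is a function of values on crossing and outer edges. So $Q$ is a probability law, and after averaging over the lists it has a density $\prod_e\tilde f_e$ with one factor per edge.

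Under $Q$ the input has its true law and is independent of $\Pi$. By data processing,

$$I(x;\hat x)\le I(x;\Pi)\le\mathrm{KL}(P_{x,\Pi}\,\|\,P_x\otimes Q_\Pi)\le\mathrm{KL}(P\|Q)=\sum_e\mathbb E\log\frac{f_e}{\tilde f_e}.\tag{6}$$

All expectations are under $P$. Outer edges and inner wires contribute zero. A crossing wire contributes at most $B_e$. Two cases remain.

**Step 4.** We bound the contribution of a weighted inner edge. Put $\psi(s)=\log s+1/s-1\ge0$. For a vector $g$ in a subspace of dimension $d$,

$$\log\frac{\phi(g)}{\phi_s(g)}=\frac d2\psi(s)+\frac12\Big(\frac1s-1\Big)(\|g\|^2-d).$$

Use the second form in Eq. (4). The backward innovations contribute at most

$$\frac N2\psi(s)+\frac K2\Big(\frac1s-1\Big)=C_e-\frac K2 .$$

The ratio of $k_*$ to its replacement is $\phi(z)/\phi_r(z)$. By Eq. (5), the forward innovations and $z$ together contribute at most

$$\frac M2\psi(r)-\frac K2\Big(\frac1r-1\Big)=-R_e+\frac K2 .$$

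The total is at most $-(R_e-C_e)$.

**Step 5.** We bound the contribution of a weighted crossing edge, using the first form in Eq. (4).

At a backward step, $\pi_t$ has entropy $\frac{d_t}2(1+\log2\pi)-\log\tau_t$, and $\tau_t\le2\kappa$. These steps therefore contribute

$$\mathbb E\sum_{t\ \rm backward}\Big\{\log\tau_t+\frac{d_t}2\psi(s)+\frac{\|g_t\|^2-d_t}{2s}\Big\}\le p\log(2\kappa)+\frac N2\psi(s)+\frac K{2s}=p\log(2\kappa)+C_e .$$

The rest of $\tilde f_e$ is an average over $\Theta$. At a cost of $\log|\Theta|$, keep only the list obtained by rounding each true parameter up to a multiple of $\Delta$, with unused entries set to $\Delta$. The rounded parameters used at step $t$ are $\mathcal F_{t-1}$-measurable, and the rounded $\tau_0^2$ is a function of $h$. What remains is thus the expectation of a sum of at most $p$ conditional divergences between isotropic Gaussians.

In each of these, the true variance is at least $1/(2\kappa^2)$, and the rounded one exceeds it by at most $\Delta$. If the means differ by $w$, the divergence is at most $\kappa^2(m\Delta+\|w\|^2)$. We have

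$$|c_t|\le\tfrac12,\qquad\|g_j\|\le\|W\|_F,\qquad\|x_e-\mu_{t-1}\|\le\kappa\|W\|_F+\|b\|.$$

By Eq. (3), $\|w\|\le2\kappa p\Delta(\|W\|_F+\|b\|)$ at every step. The square of this bound has mean at most $16\Delta$. Hence the divergences sum in expectation to at most $p\kappa^2(m+16)\Delta\le17$.

Altogether the edge contributes at most $C_e+p\log(2\kappa)+\log|\Theta|+17\le C_e+\delta_e$. Substituting Steps 4 and 5 into Eq. (6) proves Eq. (2). ∎

### A.4 Proof of Proposition 9

Let $\alpha=m/n$. Since $J'<\Phi(J)$, there is a constant $D>0$ such that

$$\frac m2\log\frac{1+D}D<\frac Jp,\qquad\frac{J'}p<\frac n2\log\Big(1+\frac\alpha{1+D}\Big).\tag{7}$$

**The vector $h$.** Split the message into $\omega_1,\dots,\omega_p$, each with at most $\lceil\exp(J'/p)\rceil$ values. For each $j$ and each value, draw an independent uniform unit vector in $\mathbb R^n$. Let $u_j$ be the one assigned to $\omega_j$. Put

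$$A=(\kappa/p)^{1/p},\qquad a_j=A^{p+1-j},\qquad h=\sum_ja_ju_j .$$

Then $A\to\infty$, and $\|h\|\le\kappa$ once $A\geq1$.

**The label.** For each $j$, take an independent homogeneous Poisson process on $\mathbb R^m$ with an average of $m$ points in a ball of radius $\sqrt{Dm}$. Color its points independently and uniformly with $\lfloor\exp(J/p)\rfloor$ colors. Choose $\zeta_j$ uniformly among its points within distance $\sqrt{Dm}$ of $(Wh+b)/a_j$. Such a point exists with probability $1-\exp(-m)$. Given that it exists, $w_j=\zeta_j-(Wh+b)/a_j$ is uniform on the ball and independent of $W$, $b$ and the codewords. The label is the list of colors of $\zeta_1,\dots,\zeta_p$.

**Decoding.** Suppose $u_1,\dots,u_{j-1}$ have been found. With one forward step for each of them, the decoder knows $y_j=\sum_{i<j}(a_i/a_j)Wu_i$. Now

$$\zeta_j-y_j=Wu_j+w_j+O_{\mathbb P}(\sqrt m/A),$$

which has squared norm $(1+D+o_{\mathbb P}(1))m$.

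The vector $y_j$ is independent of the $j$-th process. The ball of radius $\sqrt{(1+D+\eta)m}$ around it thus contains on average $m((1+D+\eta)/D)^{m/2}$ points. For small $\eta>0$, Eq. (7) makes this exponentially smaller than the number of colors. With high probability $\zeta_j$ is the only point of its color in the ball, and the decoder finds it.

The decoder then requests $W^\top(\zeta_j-y_j)$. The vector $Wu_j$ is independent of the restriction of $W$ to $u_j^\perp$, and $\|W\|_2=O_{\mathbb P}(\sqrt m)$. So the answer has component $(1+o_{\mathbb P}(1))m$ along $u_j$, and its orthogonal part has squared norm $(1+D+o_{\mathbb P}(1))mn$. Its angle to $u_j$ tends to the acute angle $\theta$ with

$$\sin^2\theta=\Big(1+\frac{\alpha}{1+D}\Big)^{-1}.$$

The other codewords for $\omega_j$ are independent of this vector. A spherical cap of acute angle $\theta+\eta$ has measure at most $\sin^{n-1}(\theta+\eta)$. By Eq. (7) and a union bound, $u_j$ is the nearest codeword with high probability. A union bound over $j\le p$ completes the proof. No forward step is needed for $u_p$. ∎

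### A.5 Proof of Theorem 1

**Lemma 10.** *Problem (1) has a strictly feasible point with all $J_e>0$. Moreover $\mathcal C=\min_\lambda\sum_e\Psi_e(\lambda)$, where the minimum is over potentials. For a chain, a non-increasing potential attains it.*

*Proof.* Go through the nodes in reverse topological order, and give the edges entering each node sufficiently small positive values. This gives a strictly feasible point.

Problem (1) is concave and has a finite value. By Slater's theorem, $\mathcal C$ is the minimum of $\sum_e\Psi_e(\lambda)$ over all $\lambda\ge0$ with $\lambda_{\mathsf{in}}=1$ and $\lambda_{\mathsf{out}}=0$.

The term $\Psi_e$ is non-decreasing in $\lambda_{e^-}$. It vanishes when $\lambda_{e^-}\le\lambda_{e^+}$, because $\Phi_e(J)\le J$. Replace $\lambda$ by $\min(\lambda,1)$, or on a chain by its running minimum. On each edge, either the new term vanishes, or $\lambda_{e^+}$ is unchanged and $\lambda_{e^-}$ has not increased. So no term increases. ∎

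**Claim (a).** Let $\lambda$ be an optimal potential. Apply Eq. (2) to $S=\{a:\lambda_a>\xi\}$, and average over $\xi$ uniform on $(0,1)$:

$$I(x;\hat x)\le\sum_e\Big[(\lambda_{e^-}-\lambda_{e^+})_+C_e-\lambda_{e^+}(R_e-C_e)\Big]+\sum_e(\lambda_{e^-}-\lambda_{e^+})_+\delta_e .\tag{8}$$

We always have $C_e\le R_e$, since $C_e\le K_e/2\le R_e$ on weighted edges. If $\lambda_{e^-}\le\lambda_{e^+}$ or $C_e<0$, the bracket is therefore non-positive. Otherwise $R_e\ge0$ and $C_e=\Phi_e(R_e)$, so the bracket equals $\lambda_{e^-}\Phi_e(R_e)-\lambda_{e^+}R_e$. In both cases it is at most $\Psi_e(\lambda)$. By Lemma 10 the first sum is at most $\mathcal C$. The second is at most $\sum_e\delta_e$.

**Claim (b).** Problem (1) is homogeneous, so $\mathcal C$ and all the flows below are proportional to $n$. Mix a nearly optimal flow with a strictly feasible one. This gives $J_e>0$ and $0<J_e'<\Phi_e(J_e)$ such that

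$$\sum_{e^-=\mathsf{in}}J'_e>(1-\varepsilon)\mathcal C,\qquad\sum_{e^-=a}J'_e>\sum_{e^+=a}J_e\quad\text{for all }a\ne\mathsf{in},\mathsf{out}.$$

Equip each weighted edge with an independent copy of the code of Proposition 9. On a wire, send the message itself and use it as the label. The node $\mathsf{in}$ maps $x$ injectively to messages for its outgoing edges. Every hidden node does the same with the labels of its incoming edges. The displayed inequalities make this possible for large $n$.

The decoder computes the labels at $\mathsf{out}$ and works in reverse topological order. The label of an edge yields its message, and the messages leaving a node yield the labels entering it. The message on $e$ is independent of $W_e$, $b_e$ and the seed of $e$, so Proposition 9 applies. A union bound over the edges proves the claim.

**Claim (c).** For a non-increasing potential on a chain, the coefficients of the $\delta_e$ in Eq. (8) sum to one. This gives $\delta=\max_e\delta_e$.

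By monotonicity, the supremum in Eq. (1) is approached with $J_L\to\infty$ and $J_\ell=\Phi_{\ell+1}(J_{\ell+1})$. Write $J_\ell=-\frac{pn_\ell}2\log(1-E_\ell/n_\ell)$. Then $\Phi_\ell(J_\ell)=\frac{pn_{\ell-1}}2\log(1+E_\ell/n_{\ell-1})$, and the recursion becomes

$$E_L=n_L,\qquad\frac1{E_\ell}=\frac1{E_{\ell+1}}+\frac1{n_\ell}.$$

Hence $E_1=n_0/\mathcal R$, and $\mathcal C=\Phi_1(J_1)$ has the stated value. ∎

## B Proofs of the Consequences

*Proof of Corollary 2.* The Gaussian rate-distortion theorem (Cover & Thomas (2006), Chapter 10) has two parts. First, a mean squared error $D$ per coordinate requires $I(x;\hat x)\ge\frac d2\log(1/D)$. With Theorem 1(a) this gives the lower bound. Second, for each $\rho>0$ there are quantizers with at most $\exp(\rho d)$ points, all of norm $O(\sqrt d)$, whose error tends to $\exp(-2\rho)$. Take $\rho=(1-\varepsilon)\mathcal C/d$, transmit the quantized input by Theorem 1(b), and let $\varepsilon\to0$. The two bounds agree because $\delta=o(d)$. ∎

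*Proof of Proposition 5.* With $c=p_en_e$ and $t=2J/c$, we have $\Phi_e(J)=\frac c2\log(2-\exp(-t))$. For $t\ge0$,

$$\frac t{1+2t}\le\log(2-\exp(-t))\le\frac t{1+t}.$$

The left inequality follows from $1-\exp(-t)\ge t/(1+t)$ and $\log(1+v)\ge v/(1+v)$. The right one follows by comparing derivatives, since $2\exp(t)-1\ge(1+t)^2$. Thus

$$\frac{J}{1+4J/c}\le\Phi_e(J)\le\frac{J}{1+2J/c}.$$

For $\rho>0$, direct maximization gives

$$\sup_{J\ge0}\Big\{\frac{\lambda J}{1+\rho J}-\lambda'J\Big\}=\frac{(\sqrt\lambda-\sqrt{\lambda'})_+^2}{\rho}.$$

Apply Lemma 10 with $u=\sqrt\lambda$. ∎

*Proof of Proposition 6.* First remove the biases and the clipping. Let $\theta_\ell$ be the angle between $x_\ell$ and $v_\ell=W_{\ell+1}^\top\cdots W_L^\top x_L$, with $x_0=x$ and $\theta_L=0$. By linearity and rotation invariance, $\theta_\ell$ is independent of $W_1,\dots,W_\ell$.

The vector $v_\ell$ depends on $W_\ell$ only through $W_\ell x_{\ell-1}$. So $W_\ell^\top v_\ell/\|v_\ell\|$ has component $\chi_{n_\ell}\cos\theta_\ell$ along $x_{\ell-1}$, and an independent orthogonal part of norm $\chi_{n_{\ell-1}-1}$. All the angles are therefore acute, and

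$$\tan^2\theta_0\overset{\rm d}=\sum_{\ell=1}^L\prod_{j=1}^\ell\frac{\chi^2_{n_{j-1}-1}}{\chi^2_{n_j}},$$

with independent chi-square variables.

Divide the $j$-th factor by $n_{j-1}/n_j$. Its logarithm then has mean and variance $O(1/n_{j-1}+1/n_j)$. By Kolmogorov's maximal inequality, the $\ell$-th product is $(1+o_{\mathbb P}(1))n_0/n_\ell$, uniformly in $\ell$. Hence $\tan^2\theta_0/\mathcal R\to1$. The same argument gives $\|h_\ell\|=(1+o_{\mathbb P}(1))\kappa/2$ uniformly.

Now restore the biases, and let $\bar n=\max_\ell n_\ell$, so that eventually $L\le\bar n$. The squared norm of their contribution to $x_\ell/\sqrt{n_\ell}$ is a submartingale with mean $\ell$. It is thus uniformly $O_{\mathbb P}(L)$, and with high probability no clipping occurs.

Let $F=W_L\cdots W_1/\sqrt{n_1\cdots n_L}$, so that $\mathbb E\|F\|_F^2=n_0$. Up to a positive factor, $\hat x$ equals $F^\top Fx/\|x\|$ plus an error of size $O_{\mathbb P}(\sqrt{n_0L}/\kappa)=O_{\mathbb P}(1/\bar n)$. The main term has parallel component $1+o_{\mathbb P}(1)$ and orthogonal component of norm $(1+o_{\mathbb P}(1))\sqrt{\mathcal R}$. Since $\mathcal R\ge1/\bar n$, the error is negligible against both. ∎

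*Proof of Corollary 7.* Assume $S_{\rm sig}\ne0$. The two scalars depend on the input only through $\bar\tau_0$, so we may take $x\sim\mathcal N(0,\bar\tau_0^2I)$.

Add independent $\mathcal N(0,n_0^{-2})$ noise to every encoder bias, and clip the encoder's activation vectors at norm $n_0$. The depth is fixed, the activations are Lipschitz, and the normalized weight matrices have bounded operator norms with high probability. So the output changes by $o_{\mathbb P}(\sqrt{n_0})$. After rescaling, the modified network is a chain with one round trip and with $\kappa$ polynomial in $n_0$. The decoder's biases form its seed.

Rescale its output to the best deterministic length and sign. By Theorem 1 of Li & Nguyen (2019), the relative squared error tends to $S_{\rm var}^2/(S_{\rm var}^2+\bar\tau_0^2S_{\rm sig}^2)$ in probability, and hence in mean by uniform integrability. By Corollary 2 and Theorem 1(c), this limit is at least $\mathcal R/(1+\mathcal R)$. Rearranging gives the claim. ∎
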